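\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\H}{{\sf H}}
\newcommand{\K}{{\sf K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Out}{\mathit{Out}}

\title{A Short Completeness Proof for\\ Strategic Coalitions with Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized distributed knowledge and one-step coalition know-how for agents with perfect recall. This paper gives a short, self-contained proof that their system is sound and strongly complete for regular epistemic transition systems, with an arbitrary set of agents. The canonical system is built without unravelling. A history that refutes a knowledge formula is obtained by changing at most one transition, so no induction on histories is needed. The construction also repairs a faulty step in the original argument.
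\end{abstract}

\section{Introduction}

A robot that remembers its own actions may know things that its sensors cannot tell it. Consider the epistemic transition system $T$ in Figure~\ref{door figure}. Robot $a$ is in charge of a door, which is locked in state $u$ and unlocked in state $v$. Proposition $p$ says that the door is locked. The dashed line shows that the two states look the same to the robot. Instruction $0$, ``turn the key'', always leaves the door locked. Instruction $1$, ``rattle the handle'', may leave it in either state.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  st/.style={circle,draw,minimum size=9mm}]
\node[st,label=below:$p$] (u) at (0,0) {$u$};
\node[st] (v) at (3.5,0) {$v$};
\draw[dashed] (u) -- node[above] {$a$} (v);
\path[->] (u) edge[bend left=35] node[above] {$1$} (v)
          (v) edge[bend left=35] node[below] {$0,1$} (u)
          (u) edge[loop left] node {$0,1$} (u)
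          (v) edge[loop right] node {$1$} (v);
\end{tikzpicture}
\caption{Epistemic transition system $T$.}\label{door figure}
\end{figure}

Instruction $0$ works in both states, so the robot {\em knows how} to lock the door. In symbols, $(u)\Vdash\H_a p$. After history $(u,0,u)$ it remembers turning the key, and so it {\em knows} that the door is locked: $(u,0,u)\Vdash\K_a p$. History $(u,1,u)$ ends in the same state, but the robot cannot tell it from $(u,1,v)$. Hence, $(u,1,u)\nVdash\K_a p$.

Naumov and Tao~\cite{nt18} introduced a logical system for the coalition versions $\K_C$ and $\H_C$ of these modalities. Their main result is its soundness and completeness for {\em regular} systems, those in which every vote has an outcome. We give a simpler proof of this result. It covers strong completeness and places no restriction on the number of agents or the size of coalitions.

\subsubsection*{Distributed Knowledge}

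A completeness proof has two obstacles to overcome. The first is that the usual canonical relation of a coalition need not be the intersection of the relations of its members. In~\cite{nt18} this is handled by taking states to be the nodes of a tree and moving formulae down and up its branches.

Here a state is a maximal consistent set together with one {\em bid} for each agent. A bid consists of a number and a maximal consistent set, and an agent sees only her own bid. What a coalition knows is read off its highest bid. To change the state unnoticed by a coalition, the other agents outbid it.

\subsubsection*{Perfect Recall}

The second obstacle can be seen in system $T$, where two histories with the same last state satisfy different formulae. A canonical system attaches formulae to states, so there this must not happen. Any state that a coalition confuses with the present one should end a history that the coalition confuses with the actual one. Naumov and Tao regard finding this history as the main challenge. They build it backwards by induction, with a new maximal consistent set at each step.

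We keep the past as it is. In our mechanism, a nonempty coalition $D$ that successfully votes for $\H_D\psi$ obtains $\K_D\psi$, rather than just $\psi$. If $D\subseteq C$, then this formula survives every change of state that $C$ cannot notice. It is therefore enough to redirect the {\em last} transition, with the agents outside $C$ abstaining from the last vote.

As a result, Lemmas~\ref{same bids}--\ref{last step} below replace the tree and its path lemmas, the square-completion lemma, and the induction on histories~\cite[Lemmas 15--17, 20, 22]{nt18}. None of the three uses induction or constructs a maximal consistent set. Strategic negative introspection~\cite[Lemma 7]{nt18} is not needed either. The new mechanism also closes a gap: Lemma~20 of~\cite{nt18} fails for the mechanism defined there, as we show after Theorem~\ref{completeness}.

\subsubsection*{Literature Review}

The logic of coalition power goes back to Pauly~\cite{p02}. \AA gotnes and Alechina~\cite{aa} proved completeness for several of its epistemic extensions. Naumov and Tao studied coalition know-how first without perfect recall~\cite{nt17} and then with it~\cite{nt18}. The latter paper is the closest to this one, and we know of no other proof of its theorem. We take from it the definitions, the soundness argument, Lemmas~\ref{lifting} and~\ref{positive}, the use of formulae as votes with a default vote for outsiders, and the plan of Lemmas~\ref{H all}--\ref{truth}. All that we use from it is proved below.

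Fervari, Herzig, Li, and Wang~\cite{fhlw17} axiomatized multi-step know-how for a single agent. In their canonical model, action $\psi$ leads to states containing $\K\psi$, and our mechanism adapts this idea to coalitions. Votes that name a coalition as well as a goal are familiar from the work of Goranko and van Drimmelen~\cite{gd06}. Liu and Wang~\cite{lw25} use actions of this kind, together with unravelling, for a multi-step logic in which the Cooperation axiom fails. Li and Wang~\cite{lw21} axiomatized a different, planning-based notion of know-how over finite models with perfect recall.

Completeness for distributed knowledge goes back to~\cite{fhv92,hm92}. W\'ang and \AA gotnes~\cite{wa20} simplified the traditional argument by defining a tree of canonical paths directly, much as in~\cite{nt18}. Another known approach replaces each world by copies indexed by functions; see Balbiani, van Ditmarsch, and Lerouvillois~\cite{bdl26} for a recent instance with finitely many agents. Our states are copies in this sense. The rule that the highest number wins is borrowed from the integer game in Maskin's implementation theorem~\cite{m99}. We have not seen it applied to distributed knowledge.

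\subsubsection*{Outline}

Sections~\ref{semantics section} and~\ref{axioms section} recall the semantics and the axioms. Section~\ref{derivations section} contains two standard derivations. Soundness is proved in Section~\ref{soundness section} and completeness in Section~\ref{completeness section}.

\section{Syntax and Semantics}\label{semantics section}

Fix a set of agents $\A$, finite or infinite, and a nonempty set of propositional variables. Every subset of $\A$, including the empty one, is a {\em coalition}.

\begin{definition}
An epistemic transition system $(W,\{\sim_a\}_{a\in\A},V,M,\pi)$ consists of a set of states $W$, equivalence relations $\sim_a$ on $W$, a nonempty set of choices $V$, a mechanism $M\subseteq W\times V^\A\times W$, and a set $\pi(p)\subseteq W$ for each propositional variable $p$. It is regular if every pair $(w,\s)\in W\times V^\A$ extends to a triple $(w,\s,w')\in M$.
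\end{definition}

Elements of $V^C$ are {\em strategy profiles} of coalition $C$, and $\s_a$ is the {\em vote} of agent $a$ in profile $\s$. We write $\s=_C\s'$ if $\s_a=\s'_a$ for all $a\in C$, and $w\sim_C w'$ if $w\sim_a w'$ for all $a\in C$.

\begin{definition}
A history of length $n\ge 0$ is a sequence $h=(w_0,\s^1,w_1,\dots,\s^n,w_n)$, where $w_0\in W$ and $(w_{i-1},\s^i,w_i)\in M$ for $1\le i\le n$. Its last state is denoted by $hd(h)$. Let $h\approx_a h'$ if the two histories have the same length, their corresponding states are related by $\sim_a$, and agent $a$ has the same vote in their corresponding profiles. Let $h\approx_C h'$ if $h\approx_a h'$ for all $a\in C$.
\end{definition}

Each $\approx_C$ is an equivalence relation, and $\approx_\varnothing$ relates all histories, whatever their lengths. By $h::\s::w$ we denote sequence $h$ followed by $\s$ and $w$. For $\s\in V^C$, let $\Out_C(h,\s)$ be the set of all histories $h'::\s'::w'$ such that $h\approx_C h'$ and $\s=_C\s'$.

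\begin{definition}
Language $\Phi$ is generated by the grammar $\phi::=p\mid\neg\phi\mid\phi\to\phi\mid\K_C\phi\mid\H_C\phi$, where $C$ ranges over coalitions. Constant $\top$ stands for $p\to p$ with a fixed variable $p$, and $\bot$ stands for $\neg\top$.
\end{definition}

\begin{definition}
Satisfaction of a formula at a history $h$ is given by the following clauses:
\begin{enumerate}
\item $h\Vdash p$ if $hd(h)\in\pi(p)$,
\item $h\Vdash\neg\phi$ if $h\nVdash\phi$,
\item $h\Vdash\phi\to\psi$ if $h\nVdash\phi$ or $h\Vdash\psi$,
\item $h\Vdash\K_C\phi$ if $h'\Vdash\phi$ for all histories $h'\approx_C h$,
\item $h\Vdash\H_C\phi$ if there is $\s\in V^C$ such that $g\Vdash\phi$ for all $g\in\Out_C(h,\s)$.
\end{enumerate}
\end{definition}

\section{Axioms}\label{axioms section}

The axioms of~\cite{nt18} are the propositional tautologies of $\Phi$ and the following formulae:
\begin{enumerate}
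\item Truth: $\K_C\phi\to\phi$,
\item Negative Introspection: $\neg\K_C\phi\to\K_C\neg\K_C\phi$,
\item Distributivity: $\K_C(\phi\to\psi)\to(\K_C\phi\to\K_C\psi)$,
\item Monotonicity: $\K_D\phi\to\K_C\phi$, for $D\subseteq C$,
\item Strategic Positive Introspection: $\H_C\phi\to\K_C\H_C\phi$,
\item Cooperation: $\H_C(\phi\to\psi)\to(\H_D\phi\to\H_{C\cup D}\psi)$, for $C\cap D=\varnothing$,
\item Empty Coalition: $\K_\varnothing\phi\to\H_\varnothing\phi$,
\item Perfect Recall: $\H_D\phi\to\H_D\K_C\phi$, for $D\subseteq C\neq\varnothing$,
\item Unachievability of Falsehood: $\neg\H_C\bot$.
\end{enumerate}
The rules are Modus Ponens, Necessitation (from $\phi$ infer $\K_C\phi$), and Strategic Necessitation (from $\phi$ infer $\H_C\phi$). Notation $\vdash\phi$ means that $\phi$ is a theorem of this system. Notation $X\vdash\phi$ means that $\phi$ follows from theorems and members of $X$ by Modus Ponens alone.

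We rely on three facts of propositional logic. Relation $\vdash$ satisfies the deduction theorem. A maximal consistent set is closed under $\vdash$ and contains exactly one of $\phi$ and $\neg\phi$. If $X\nvdash\phi$, then some maximal consistent set includes $X$ and omits $\phi$ (Lindenbaum's lemma, which holds for a language of any size by Zorn's lemma).

\section{Derivation Examples}\label{derivations section}

Two derivations are needed later.

\begin{lemma}\label{lifting}
Suppose that $\phi_1,\dots,\phi_n\vdash\psi$, where $n\ge 0$. Then,
\begin{enumerate}
\item $\K_C\phi_1,\dots,\K_C\phi_n\vdash\K_C\psi$,
\item $\H_{D_1}\phi_1,\dots,\H_{D_n}\phi_n\vdash\H_C\psi$ for any pairwise disjoint, possibly empty, sets $D_1,\dots,D_n\subseteq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the deduction theorem, $\vdash\phi_1\to(\dots\to(\phi_n\to\psi))$. For the first claim, prefix this theorem with $\K_C$ by Necessitation and apply Distributivity $n$ times. For the second, prefix it with $\H_{C\setminus(D_1\cup\dots\cup D_n)}$ by Strategic Necessitation and apply Cooperation $n$ times.
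\end{proof}

\begin{lemma}\label{positive}
$\K_C\phi\vdash\K_C\K_C\phi$.
\end{lemma}
\begin{proof}
Let $\theta$ be $\neg\K_C\neg\K_C\phi$. Then $\K_C\phi\vdash\theta$ by the contrapositive of Truth, and $\theta\vdash\K_C\theta$ by Negative Introspection. The contrapositive of Negative Introspection gives $\theta\vdash\K_C\phi$. Hence, $\K_C\theta\vdash\K_C\K_C\phi$ by Lemma~\ref{lifting}.
\end{proof}

\section{Soundness}\label{soundness section}

\begin{theorem}\label{soundness}
Every theorem of the logical system is satisfied at all histories of all regular epistemic transition systems.
\end{theorem}
\begin{proof}
The three rules preserve satisfaction at all histories of a given system. Axioms 1--4 hold because each $\approx_C$ is an equivalence relation and is contained in $\approx_D$ when $D\subseteq C$.

{\em Strategic Positive Introspection.} Set $\Out_C(h,\s)$ stays the same when $h$ is replaced by any $h'\approx_C h$.

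{\em Cooperation.} If $C$ and $D$ are disjoint, then profiles $\s\in V^C$ and $\mathbf{t}\in V^D$ combine into a profile $\s\cup\mathbf{t}$, and $\Out_{C\cup D}(h,\s\cup\mathbf{t})\subseteq\Out_C(h,\s)\cap\Out_D(h,\mathbf{t})$.

{\em Empty Coalition.} If $h\Vdash\K_\varnothing\phi$, then every history satisfies $\phi$.

{\em Perfect Recall.} It is enough to show that $\Out_D(h,\s)$ is closed under $\approx_C$ when $D\subseteq C\ne\varnothing$. Let $h'::\s'::w'$ belong to this set. Since $C$ is nonempty, any history $\approx_C$-related to it has the form $h''::\s''::w''$, where $h'\approx_C h''$ and $\s'=_C\s''$. Then $h\approx_D h''$ and $\s=_D\s''$ because $D\subseteq C$.

{\em Unachievability of Falsehood.} Since $V\ne\varnothing$, any $\s\in V^C$ extends to some $\s'\in V^\A$. Regularity gives a history $h::\s'::w'$. Thus, $\Out_C(h,\s)$ is nonempty.
\end{proof}

\section{Completeness}\label{completeness section}

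For maximal consistent sets $X$ and $Y$, write $X\equiv_C Y$ if they contain the same formulae $\K_D\phi$ with $D\subseteq C$. This is an equivalence relation, and $X\equiv_C Y$ implies $X\equiv_D Y$ for all $D\subseteq C$. The following standard lemma identifies it with the usual canonical relation.

\begin{lemma}\label{canonical relation}
$X\equiv_C Y$ iff $\{\phi\mid\K_C\phi\in X\}\subseteq Y$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ If $\K_C\phi\in X$, then $\K_C\phi\in Y$. Thus, $\phi\in Y$ by Truth.

$(\Leftarrow)$ Let $D\subseteq C$, and let $\theta$ be whichever of $\K_D\phi$ and $\neg\K_D\phi$ belongs to $X$. Then $\K_D\theta\in X$ by Lemma~\ref{positive} or by Negative Introspection. Hence, $\K_C\theta\in X$ by Monotonicity. Therefore, $\theta\in Y$.
\end{proof}

\subsubsection*{Canonical Epistemic Transition System}

Fix a maximal consistent set $X_0$, and let $\Omega$ be its $\equiv_\varnothing$-class. Note that $\Omega$ is closed under every relation $\equiv_C$. We now define the canonical system $(W,\{\sim_a\}_{a\in\A},\Phi,M,\pi)$, whose choices are formulae.

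A {\em bid} is an element of $\mathbb{N}\times\Omega$. Given a bid $(n_a,X_a)$ for each agent $a$, a {\em leader} of coalition $C$ is any $a\in C$ such that $n_a\ge n_b$ for all $b\in C$.

\begin{definition}\label{states}
A state $w\in W$ consists of a label $\ell(w)\in\Omega$ and a bid $(n_a,X_a)$ for each $a\in\A$, such that
\begin{enumerate}
\item the set $\{n_a\mid a\in\A\}$ is bounded,
\item $\ell(w)\equiv_C X_a$ for each coalition $C$ and each leader $a$ of $C$.
\end{enumerate}
Let $w\sim_a w'$ if agent $a$ has the same bid in $w$ and $w'$. Let $\pi(p)=\{w\in W\mid p\in\ell(w)\}$.
\end{definition}

By the first condition, every nonempty coalition has a leader, even if the coalition is infinite. Every $X\in\Omega$ labels a state, because all agents can bid $(0,X)$. For a history $h$, we shorten $\ell(hd(h))$ to $\ell(h)$.

\begin{definition}\label{mechanism}
For $X\in\Omega$ and $\s\in\Phi^\A$, the set of requirements $R(X,\s)$ consists of
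\begin{enumerate}
\item[(i)] each formula $\chi$ such that $\H_\varnothing\chi\in X$,
\item[(ii)] each formula $\K_D\psi$ such that $D\ne\varnothing$, $\H_D\psi\in X$, and $\s_a=\H_D\psi$ for all $a\in D$.
\end{enumerate}
Let $(w,\s,w')\in M$ if $R(\ell(w),\s)\subseteq\ell(w')$.
\end{definition}

If profile $\s$ is defined at least on $C$, then $\s[C]\in\Phi^\A$ denotes the profile in which the members of $C$ vote as in $\s$ and all other agents {\em abstain} by voting $\top$. Formula $\top$ does not have the form $\H_D\psi$. Thus,
\begin{equation}\label{abstain}
\text{under profile $\s[C]$, clause (ii) applies only to coalitions $D\subseteq C$.}
\end{equation}

\subsubsection*{$\K$-child Lemmas}

The next three lemmas show that the labels of the histories $h'\approx_C h$ are exactly the sets $Y\equiv_C\ell(h)$.

\begin{lemma}\label{same bids}
If $h\approx_C h'$, then $\ell(h)\equiv_C\ell(h')$.
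\end{lemma}
\begin{proof}
For $C=\varnothing$, this holds because both labels are in $\Omega$. Otherwise, the members of $C$ have the same bids in $hd(h)$ and $hd(h')$. So some agent $a$ leads $C$ in both states with the same bid $(n_a,X_a)$. Therefore, $\ell(h)\equiv_C X_a\equiv_C\ell(h')$ by Definition~\ref{states}.
\end{proof}

\begin{lemma}\label{outbid}
If $w\in W$ and $\ell(w)\equiv_C Y$, then there is a state $w'\sim_C w$ with label $Y$.
\end{lemma}
\begin{proof}
Let $(n_a,X_a)$ be the bids in $w$, and choose $N$ greater than all $n_a$. Form $w'$ by taking label $Y$, keeping the bids of the members of $C$, and giving every other agent the bid $(N,Y)$. The new numbers are bounded by $N$. To check the second condition of Definition~\ref{states}, let $a$ lead a coalition $D$ in $w'$.

If $D\subseteq C$, then $a$ leads $D$ in $w$ with the same bid, so $Y\equiv_D\ell(w)\equiv_D X_a$. If $D\nsubseteq C$, then the bid of $a$ must be $(N,Y)$, and $Y\equiv_D Y$.
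\end{proof}

\begin{lemma}\label{last step}
If $h$ is a history and $\ell(h)\equiv_C Y$, then there is a history $h'\approx_C h$ such that $\ell(h')=Y$.
\end{lemma}
\begin{proof}
Let $w=hd(h)$, and take $w'$ from Lemma~\ref{outbid}. If $C=\varnothing$ or $h=(w)$, then let $h'=(w')$. Otherwise, $C\ne\varnothing$ and $h$ has the form $g::\s::w$. In this case let
$$h'=g::\s[C]::w'.$$
Since $\s=_C\s[C]$ and $w\sim_C w'$, we only need to check that $h'$ is a history. Let $X=\ell(g)$. We know that $R(X,\s)\subseteq\ell(w)$, and we must show that $R(X,\s[C])\subseteq Y$. Consider the two clauses of Definition~\ref{mechanism}.

(i) Let $\H_\varnothing\chi\in X$. Then $\H_\varnothing\K_C\chi\in X$ by Perfect Recall, because $C\neq\varnothing$. Hence, $\K_C\chi\in R(X,\s)\subseteq\ell(w)$. Therefore, $\chi\in Y$ by Lemma~\ref{canonical relation}.

(ii) Let $\K_D\psi$ belong to $R(X,\s[C])$ by the second clause. Then $D\subseteq C$ by~(\ref{abstain}), so the members of $D$ have the same votes in $\s$ as in $\s[C]$. Hence, $\K_D\psi\in R(X,\s)\subseteq\ell(w)$. Therefore, $\K_D\psi\in Y$ by the definition of $\equiv_C$.
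\end{proof}

\subsubsection*{$\H$-child Lemmas}

We turn to the two directions for the know-how modality.

\begin{lemma}\label{H all}
If $\H_C\phi\in\ell(h)$, then there is $\s\in\Phi^C$ such that $\phi\in\ell(g)$ for all $g\in\Out_C(h,\s)$.
\end{lemma}
\begin{proof}
Let $\s_a=\H_C\phi$ for all $a\in C$, and consider any history $h'::\s'::w'$ in $\Out_C(h,\s)$. By Strategic Positive Introspection, $\K_C\H_C\phi\in\ell(h)$. Thus, $\H_C\phi\in\ell(h')$ by Lemmas~\ref{same bids} and~\ref{canonical relation}. If $C=\varnothing$, then $\phi\in\ell(w')$ by clause (i) of Definition~\ref{mechanism}. Otherwise, $\K_C\phi\in\ell(w')$ by clause (ii), and so $\phi\in\ell(w')$ by Truth.
\end{proof}

\begin{lemma}\label{H exists}
If $\H_C\phi\notin\ell(w)$ and $\s\in\Phi^C$, then there is a state $w'$ such that $(w,\s[C],w')\in M$ and $\phi\notin\ell(w')$.
\end{lemma}
\begin{proof}
Let $X=\ell(w)$, and suppose that $R(X,\s[C])\vdash\phi$. Then,
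$$\chi_1,\dots,\chi_k,\K_{D_1}\psi_1,\dots,\K_{D_m}\psi_m\vdash\phi$$
for some formulae $\chi_i$ given by clause (i) and some distinct formulae $\K_{D_j}\psi_j$ given by clause (ii). The sets $D_j$ are subsets of $C$ by~(\ref{abstain}). They are pairwise disjoint, because the members of $D_j$ vote $\H_{D_j}\psi_j$ and these $m$ votes are distinct. Set $X$ contains each $\H_\varnothing\chi_i$. It also contains each $\H_{D_j}\psi_j$ and hence, by Perfect Recall, each $\H_{D_j}\K_{D_j}\psi_j$. Thus, $\H_C\phi\in X$ by Lemma~\ref{lifting}, which is a contradiction.

By Lindenbaum's lemma, there is a maximal consistent set $Y\supseteq R(X,\s[C])$ that omits $\phi$. If $\K_\varnothing\chi\in X$, then $\H_\varnothing\chi\in X$ by the Empty Coalition axiom, and so $\chi\in Y$. Hence, $Y\in\Omega$ by Lemma~\ref{canonical relation}. Let $w'$ be any state with label $Y$.
\end{proof}

\begin{lemma}\label{regular}
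The canonical system is regular.
\end{lemma}
\begin{proof}
By Unachievability of Falsehood, no label contains $\H_\A\bot$. Apply Lemma~\ref{H exists} with $C=\A$ and $\phi=\bot$, noting that $\s[\A]=\s$.
\end{proof}

\subsubsection*{Completeness: Final Steps}

\begin{lemma}\label{truth}
For all histories $h$ of the canonical system and all $\phi\in\Phi$, we have $h\Vdash\phi$ iff $\phi\in\ell(h)$.
\end{lemma}
\begin{proof}
Use induction on $\phi$, for all histories at once. Variables are covered by the definition of $\pi$, and Boolean connectives by the fact that $\ell(h)$ is a maximal consistent set.

Let $\phi$ be $\K_C\psi$. If $\phi\in\ell(h)$, then $\psi\in\ell(h')$ for all $h'\approx_C h$ by Lemmas~\ref{same bids} and~\ref{canonical relation}. If $\phi\notin\ell(h)$, then $\{\chi\mid\K_C\chi\in\ell(h)\}\nvdash\psi$ by Lemma~\ref{lifting}. Extend this set to a maximal consistent set $Y$ that omits $\psi$. Then $\ell(h)\equiv_C Y$ by Lemma~\ref{canonical relation}, so Lemma~\ref{last step} gives a history $h'\approx_C h$ with $\psi\notin\ell(h')$. In both cases the claim follows from the induction hypothesis.

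Let $\phi$ be $\H_C\psi$. If $\phi\in\ell(h)$, then $h\Vdash\phi$ by Lemma~\ref{H all} and the induction hypothesis. If $\phi\notin\ell(h)$, then for every $\s\in\Phi^C$ Lemma~\ref{H exists} gives a history $h::\s[C]::w'$ in $\Out_C(h,\s)$ with $\psi\notin\ell(w')$. Therefore, $h\nVdash\phi$ by the induction hypothesis.
\end{proof}

\begin{theorem}\label{completeness}
Let $X\subseteq\Phi$ and $\phi\in\Phi$. Suppose that, in every regular epistemic transition system, each history that satisfies all members of $X$ also satisfies $\phi$. Then $X\vdash\phi$.
\end{theorem}
\begin{proof}
If $X\nvdash\phi$, choose a maximal consistent set $X_0\supseteq X$ that omits $\phi$. Its canonical system is regular by Lemma~\ref{regular} and has a state $w$ with label $X_0$. By Lemma~\ref{truth}, history $(w)$ satisfies all members of $X$ but not $\phi$.
\end{proof}

The case $X=\varnothing$ is the completeness theorem of~\cite{nt18}.

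\subsubsection*{A Remark on the Original Mechanism}

This remark explains why the mechanism had to be changed; the proofs above do not depend on it. The canonical states of~\cite{nt18} are sequences $(X_0,C_1,X_1,\dots,C_n,X_n)$ with $X_{i-1}\equiv_{C_i}X_i$, labelled by $X_n$. By Definition~12 of that paper, if $\H_D\psi$ is in the current label and all members of $D$ vote $\psi$, then the next label must contain $\psi$. Lemma~20 there asserts that if $(w_1,\s,w_2)\in M$ and $w_2\sim_C w_3$ with $C\ne\varnothing$, then $(w_4,\s',w_3)\in M$ for some $w_4\sim_C w_1$ and $\s'=_C\s$. Its proof applies the mechanism to $\H_D\K_C\psi$, although the vote was $\psi$ and not $\K_C\psi$.

For a counterexample, let $\A=\{a\}$. Let $X_0$, $Y$, and $Z$ be the sets of formulae satisfied at histories $(u)$, $(u,1,u)$, and $(u,1,v)$ of system $T$ from Figure~\ref{door figure}. Consider the states
$$w_1=(X_0),\qquad w_2=(X_0,\varnothing,Y),\qquad w_3=(X_0,\varnothing,Y,\{a\},Z).$$
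Vote $p$ allows a transition from $w_1$ to $w_2$, because $Y$ contains $p$ and every $\chi$ with $\H_\varnothing\chi\in X_0$. Also, $w_2\sim_a w_3$. However, $\K_a\H_a p\in X_0$, so the label of every $w_4\sim_a w_1$ contains $\H_a p$. Since $p\notin Z$, vote $p$ cannot lead from $w_4$ to $w_3$. Clause (ii) of our Definition~\ref{mechanism} avoids this problem by requiring $\K_a p$ after the corresponding vote.

\section{Conclusion}

We have reproved the soundness and the strong completeness of Naumov and Tao's logic for regular epistemic transition systems with any set of agents. Both obstacles in the completeness proof are removed by a single move of the agents outside a coalition. For distributed knowledge they outbid it, and for perfect recall they abstain from the last vote.

\begin{thebibliography}{99}

\bibitem{aa}
T.~\AA gotnes and N.~Alechina.
Coalition logic with individual, distributed and common knowledge.
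{\em Journal of Logic and Computation}, published online 2016.

\bibitem{bdl26}
P.~Balbiani, H.~van Ditmarsch, and C.~Lerouvillois.
Resolving asynchronous distributed knowledge.
arXiv:2606.31855, 2026.

\bibitem{fhv92}
R.~Fagin, J.~Y. Halpern, and M.~Y. Vardi.
What can machines know? On the properties of knowledge in distributed systems.
{\em Journal of the ACM}, 39(2):328--376, 1992.

\bibitem{fhlw17}
R.~Fervari, A.~Herzig, Y.~Li, and Y.~Wang.
Strategically knowing how.
In {\em Proceedings of IJCAI}, 2017. arXiv:1705.05254.

\bibitem{gd06}
V.~Goranko and G.~van Drimmelen.
Complete axiomatization and decidability of alternating-time temporal logic.
{\em Theoretical Computer Science}, 353:93--117, 2006.

\bibitem{hm92}
W.~van der Hoek and J.-J.~Ch. Meyer.
Making some issues of implicit knowledge explicit.
{\em International Journal of Foundations of Computer Science}, 3(2):193--223, 1992.

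\bibitem{lw21}
Y.~Li and Y.~Wang.
Knowing how to plan.
In {\em Proceedings of TARK}, 2021. arXiv:2106.11504.

\bibitem{lw25}
B.~Liu and Y.~Wang.
Distributed knowing how.
In {\em Proceedings of TARK}, EPTCS 437, pages 80--97, 2025. arXiv:2511.22374.

\bibitem{m99}
E.~Maskin.
Nash equilibrium and welfare optimality.
{\em Review of Economic Studies}, 66(1):23--38, 1999.

\bibitem{nt17}
P.~Naumov and J.~Tao.
Together we know how to achieve: An epistemic logic of know-how.
In {\em Proceedings of TARK}, 2017. Full version: arXiv:1705.09349.

\bibitem{nt18}
P.~Naumov and J.~Tao.
Strategic coalitions with perfect recall.
In {\em Proceedings of AAAI}, pages 4702--4709, 2018.
References to definitions and lemmas are to arXiv:1707.04298.

\bibitem{p02}
M.~Pauly.
A modal logic for coalitional power in games.
{\em Journal of Logic and Computation}, 12(1):149--166, 2002.

\bibitem{wa20}
Y.~N. W\'ang and T.~\AA gotnes.
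Simpler completeness proofs for modal logics with intersection.
arXiv:2004.02120, 2020.

\end{thebibliography}
\end{document}
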